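\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A rigorous stopping criterion for the computation of the matrix logarithm by the trapezoidal rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive quadrature algorithms for the matrix logarithm halve the mesh of a trapezoidal rule until successive sums agree.
We ask whether such agreement can prove accuracy for an arbitrary, possibly highly nonnormal, matrix.
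For the untruncated sums of the single exponential formula, it can.
If two successive sums for a nonsingular matrix are defined and differ by at most $\pi$ in a submultiplicative norm, then the principal logarithm exists, and the error of the next sum is at most the next difference.
Neither the threshold $\pi$ nor the factor one can be improved uniformly in the mesh size, and a single difference does not suffice.
For the untruncated double exponential formula, $2\times2$ matrices with very large eigenvalues show that no fixed number of successive differences bounds the absolute error uniformly in the matrix and the mesh size.
We also present an adaptive algorithm that, in exact arithmetic, stops for every matrix that has a principal logarithm and returns a result within the prescribed tolerance.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb{C}^{n\times n}$.
When $A$ has no eigenvalue on $(-\infty,0]$, exactly one solution of $\exp(X)=A$ has its spectrum in the strip $|\mathrm{Im}\,z|<\pi$.
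This solution is the principal logarithm $\log(A)$ \cite[Thm.~1.31]{higham}.
It can be computed by inverse scaling and squaring \cite{almohy}, by the arithmetic-geometric mean \cite{cardoso}, by contour integration \cite{hale}, or by applying a quadrature formula to
\begin{equation}\label{eq:int}
  \log(A)=(A-I)\int_0^1[t(A-I)+I]^{-1}\dd t .
\end{equation}
Quadrature needs only shifted linear systems, which are independent of each other and inherit the sparsity of $A$.

Tatsuoka, Sogabe, Miyatake and Zhang \cite{tatsuoka} applied the double exponential (DE) formula \cite{takahasi} to \eqref{eq:int}.
Their bound on the interval truncation error holds for nonnormal matrices and involves only $\|A-I\|$ and $\|A^{-1}\|$.
The discretization error is treated heuristically: their adaptive algorithm halves the mesh until two successive trapezoidal sums are close, and they leave the selection of a stopping criterion as future work.
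Okayama and Setogawa \cite{okayama} recently proved an a priori bound for the DE formula, for diagonalizable matrices with positive eigenvalues.
They point out that the test of \cite{tatsuoka} is not a rigorous bound, and for general matrices they too use successive differences only as an indicator.

The other error estimates known to us restrict $A$ or need information about its spectral properties.
The bound of Kenney and Laub \cite{kenney} for the Gauss--Legendre quadrature requires $\|A-I\|<1$.
The estimates of Aceto and Durastante \cite{aceto} require a field of values or a pseudospectrum that avoids $(-\infty,0]$.
Beckermann, Bisch and Luce \cite[Cor.~2.2]{bbl} obtain an a posteriori bound by comparing two rational interpolants, for symmetric matrices and with a constant that depends on the spectrum.
The verified algorithms of Miyajima \cite{miyajima} start from a numerical decomposition of $A$.

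In this paper, we ask whether the norms of the differences, which an adaptive algorithm computes anyway, can by themselves bound the error for every matrix.
For general integrands no such test is reliable \cite{lyness}.
Nonnormality is a further obstacle, because two matrix functions that are both small on the spectrum can have norms of very different sizes.

The answer depends on the change of variables.
Let $S_h$ be the trapezoidal sum on the whole real line, with mesh size $h$, after the single exponential (SE) transformation $t=1/(1+e^y)$.
For every nonsingular $A$ for which $S_h$ is defined, every $h>0$ and every submultiplicative norm, we prove that
\begin{equation}\label{eq:main}
  \|S_{2h}-S_h\|\le\pi
  \quad\Longrightarrow\quad
  \log(A)\text{ exists and }\ \|S_{h/2}-\log(A)\|\le\|S_h-S_{h/2}\| .
\end{equation}
Under the same hypothesis, the last norm may be multiplied by $4e^{-2\pi^2/h}+\|S_{2h}-S_h\|^2/\pi^2$.
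The resulting bound decays at the exponential rate of the error, which is twice the rate of the last difference.
We also determine the best possible factor for each $h$.
In contrast, the untruncated DE formula satisfies no implication like \eqref{eq:main}, whatever threshold, factor and fixed number of differences are used.

The proof of \eqref{eq:main} expresses the error exactly in terms of two successive differences.
It uses classical formulas of Jacobi for elliptic functions, and halving the mesh corresponds to Landen's transformation, which also underlies \cite{cardoso}.
The conclusion has the same form as the a posteriori bounds for Newton's method \cite{gragg}, but no Lipschitz constant or other quantity depending on $A$ is needed.

Section 2 derives the error bound and an algorithm based on it.
Section 3 gives examples on the sharpness of the bound, the DE formula and the cost.
Section 4 contains concluding remarks.

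\textbf{Notation:}
The symbol $\|\cdot\|$ stands for any submultiplicative matrix norm, $\rho(\cdot)$ for the spectral radius, and $\kappa(A)$ for $\|A\|\|A^{-1}\|$.
The step function $\chi(y)$ equals $1$, $1/2$ and $0$ for $y<0$, $y=0$ and $y>0$, respectively.
We write $\sn$, $\cn$, $\dn$ for the Jacobi elliptic functions with modulus $k$, $Z$ for the Jacobi zeta function, and $K$, $K'$ for the quarter periods.
The properties of these functions that we quote are found in \cite[Chs.~16, 17]{as} and \cite[Ch.~22]{ww}.

\section{A stopping criterion based on the SE formula}
The substitution $t=1/(1+e^y)$ turns \eqref{eq:int} into
\begin{equation}\label{eq:F}
  \log(A)=\int_{-\infty}^\infty F(y)\dd y,\qquad
  F(y):=A(A+e^yI)^{-1}-\frac{1}{1+e^y}I .
\end{equation}
The SE formula is the trapezoidal rule for this integral (see \cite{trefethen} for background).
We denote the sums and their differences by
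\[
  S_h=S_h(A):=h\sum_{j=-\infty}^\infty F(jh),\qquad D_h=D_h(A):=S_{2h}-S_h .
\]
We say that $S_h$ is \emph{defined} if $A$ and all the matrices $A+e^{jh}I$ are nonsingular.
The series for $S_h$ and $S_{2h}$ then converge geometrically.
We do not assume that $\log(A)$ exists.

Subsection 2.1 represents the error of $S_{h/2}$ in terms of $D_h$ and $D_{h/2}$, and Subsection 2.2 estimates its norm.
Subsection 2.3 replaces the infinite sums by finite ones.

\subsection{Representation of the error}
Given $h>0$, let $k\in(0,1)$ be the modulus for which $K'/K=2\pi/h$.
Then
\[
  q:=e^{-\pi K'/K}=e^{-2\pi^2/h},\qquad
  K=\int_0^{\pi/2}\frac{\mathrm{d}\varphi}{\sqrt{1-k^2\sin^2\varphi}}>\frac{\pi}{2}.
\]
As $h\to0$, we have $k\to0$ and $2K\to\pi$.
We begin with scalars.
The first lemma restates the classical partial fraction expansions of the Jacobi functions.

\begin{lem}\label{lem:elliptic}
Let $v=2Kx/h$. As meromorphic functions of $x\in\mathbb{C}$,
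\begin{align}
  S_h(e^x)-x&=2K\,Z(v),\label{eq:Z}\\
  D_h(e^x)&=2kK\sn v,\label{eq:D1}\\
  D_{h/2}(e^x)&=k^2K\,\frac{\sn v\cn v}{\dn v}.\label{eq:D2}
\end{align}
\end{lem}
\begin{proof}
The function
\[
  s(x):=S_h(e^x)=h\sum_j\left(\frac{1}{1+e^{jh-x}}-\frac{1}{1+e^{jh}}\right)
\]
is odd, has period $2\pi\ii$, and satisfies $s(x+h)=s(x)+h$ by telescoping.
Its poles are the points of $\pi\ii+h\mathbb{Z}+2\pi\ii\mathbb{Z}$, and they are simple with residue $h$.
The shifts $h$ and $\pi\ii$ of $x$ correspond to the shifts $2K$ and $\ii K'$ of $v$.
Below, poles in $x$ are listed modulo $2\pi\ii$.

The function $Z$ has simple poles of residue $1$ at $\ii K'$ modulo $2K$ and $2\ii K'$, and it satisfies $Z(v+2K)=Z(v)$ and $Z(v+2\ii K')=Z(v)-\pi\ii/K$.
Thus the two sides of \eqref{eq:Z} have the same poles and residues, have period $h$, and change by $-2\pi\ii$ when $2\pi\ii$ is added to $x$.

The residue of $\sn$ at $\ii K'+2jK$ is $(-1)^j/k$.
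Thus both sides of \eqref{eq:D1} have periods $2h$ and $2\pi\ii$, and simple poles at $\pi\ii+jh$ with residues $(-1)^jh$.

The right-hand side of \eqref{eq:D2} is $-K\dn'(v)/\dn(v)$.
Modulo $2K$ and $2\ii K'$, the function $\dn$ has a simple pole at $\ii K'$ and a simple zero at $K+\ii K'$.
Thus both sides of \eqref{eq:D2} have periods $h$ and $2\pi\ii$, and simple poles at $\pi\ii+jh/2$ with residues $(-1)^jh/2$.

In each case, the difference of the two sides is entire, doubly periodic and odd. It is therefore zero.
\end{proof}

To eliminate $v$ from these three formulas, we introduce the positive numbers
\begin{equation}\label{eq:beta}
  \beta_\nu:=\frac{2}{K}\int_0^K\cn^2a\,\sn^{2\nu}a\dd a
  =\frac{2}{K}\int_0^{\pi/2}\frac{\cos^2\varphi\,\sin^{2\nu}\varphi}{\sqrt{1-k^2\sin^2\varphi}}\dd\varphi
  \qquad(\nu=0,1,\dots).
\end{equation}
They depend only on $h$, and summation under the integral sign gives $\sum_{\nu\ge0}\beta_\nu=2$.
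For $|w|<1$, put
\[
  R_h(w):=1-\sum_{\nu=0}^\infty\beta_\nu w^\nu
  =1-\frac{2}{K}\int_0^K\frac{\cn^2a}{1-w\sn^2a}\dd a .
\]

\begin{prop}\label{prop:identity}
Suppose that $S_h$ is defined and $\rho(D_h)<2K$.
Then $A$ has no eigenvalue on $(-\infty,0]$, and
\begin{equation}\label{eq:identity}
  S_{h/2}-\log(A)=R_h\!\left(\frac{D_h^2}{4K^2}\right)D_{h/2}.
\end{equation}
\end{prop}
\begin{proof}
Suppose that $\lambda=e^{\xi+\pi\ii}$ with $\xi\in\mathbb{R}$ is an eigenvalue of $A$.
By \eqref{eq:D1} and the formula $\sn(a+\ii K')=1/(k\sn a)$, the matrix $D_h$ has the eigenvalue $2K/\sn(2K\xi/h)$.
Its modulus is at least $2K$, which is a contradiction.
Since $A$ is nonsingular, its spectrum therefore lies in the open set
\[
  \Omega:=\{z\in\mathbb{C}\setminus(-\infty,0]:\ |D_h(z)|<2K\}.
\]
It suffices to prove \eqref{eq:identity} for scalars $z\in\Omega$, where both sides are analytic.

Write $z=e^x$ with $|\mathrm{Im}\,x|<\pi$, and put $w=k^2\sn^2v=D_h(z)^2/(4K^2)$.
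Then $|\mathrm{Im}\,v|<K'$ and $|w|<1$.
The addition formulas
\[
  Z(a+v)=Z(a)+Z(v)-k^2\sn a\sn v\sn(a+v),\qquad
  \sn(a+v)+\sn(a-v)=\frac{2\sn a\cn v\dn v}{1-w\sn^2a}
\]
give
\[
  2Z(v)+Z(a-v)-Z(a+v)=\frac{2k^2\sn v\cn v\dn v\,\sn^2a}{1-w\sn^2a}.
\]
We integrate over $a\in[0,2K]$.
In the strip $|\mathrm{Im}\,v|<K'$, the function $Z$ is analytic, odd and $2K$-periodic, so the integrals of $Z(a\pm v)$ vanish by Cauchy's theorem.
We obtain Jacobi's formula for the complete integral of the third kind,
\begin{equation}\label{eq:third}
  KZ(v)=k^2\sn v\cn v\dn v\int_0^K\frac{\sn^2a}{1-w\sn^2a}\dd a .
\end{equation}
Since $\dn^2v=1-w$, it follows from \eqref{eq:Z} and \eqref{eq:D2} that
\[
  S_h(z)-\log(z)
  =D_{h/2}(z)\,\frac{2}{K}\int_0^K\frac{(1-w)\sn^2a}{1-w\sn^2a}\dd a
  =D_{h/2}(z)\,\frac{2}{K}\int_0^K\left(1-\frac{\cn^2a}{1-w\sn^2a}\right)\mathrm{d}a .
\]
The last expression is $D_{h/2}(z)(1+R_h(w))$.
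Subtracting $D_{h/2}(z)=S_h(z)-S_{h/2}(z)$ gives \eqref{eq:identity}.
\end{proof}

\subsection{Estimation of the error}
The matrix $A$ enters the right-hand side of \eqref{eq:identity} only through the two differences.
Taking norms term by term leads to the increasing function
\[
  C_h(\delta):=1-\beta_0+\sum_{\nu=1}^\infty\beta_\nu\left(\frac{\delta}{2K}\right)^{2\nu}\qquad(\delta\ge0).
\]
By \eqref{eq:beta}, it is finite for $\delta\le2K$ and infinite for $\delta>2K$.
The next lemma bounds it by elementary functions.

\begin{lem}\label{lem:C}
For every $h>0$, we have $0\le1-\beta_0\le4q$ and
\[
  C_h(\delta)\le\min\left\{1,\ 4q+\frac{\delta^2}{\pi^2}\right\}\qquad(0\le\delta\le\pi).
\]
Moreover, $C_h(\pi)\to1$ as $h\to0$.
\end{lem}
\begin{proof}
Put $\omega=\pi/(2K)<1$, $c=\cos\varphi$ and $s=\sin\varphi$.
The weight $(1-k^2s^2)^{-1/2}$ in \eqref{eq:beta} is at least $1$, so $\beta_0\ge\omega$.
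The weight is increasing, so its integral against $c^2$ is at most its integral against $s^2$.
These two integrals add up to $K$, and hence $\beta_0\le1$.
From
\[
  \frac{2K}{\pi}=1+4\sum_{\nu=1}^\infty\frac{q^\nu}{1+q^{2\nu}}\le\frac{1+3q}{1-q}
\]
we get $1-\beta_0\le1-\omega\le4q$.
Also, $\sum_{\nu\ge1}\beta_\nu\le2-\omega\le1/\omega$.
For $\delta\le\pi$, these estimates give
\[
  C_h(\delta)\le4q+\frac{\delta^2}{4K^2\omega}\le4q+\frac{\delta^2}{\pi^2}.
\]

It remains to consider
\begin{equation}\label{eq:Cpi}
  C_h(\pi)=1-2\beta_0+\frac{2}{K}\int_0^{\pi/2}\frac{c^2}{(1-\omega^2s^2)\sqrt{1-k^2s^2}}\dd\varphi .
\end{equation}
Jensen's inequality gives $2K/\pi\ge(1-k^2/2)^{-1/2}$, that is, $\omega^2\le1-k^2/2$.
Hence $1-\omega^2s^2\ge c^2+k^2s^2/2$, and
\[
  (1-\omega^2s^2)^2(1-k^2s^2)
  \ge c^2(c^2+k^2s^2)\bigl(c^2+(1-k^2)s^2\bigr)
  \ge c^2(c^4+c^2s^2)=c^4 .
\]
The integrand in \eqref{eq:Cpi} is therefore at most $1$, and $C_h(\pi)\le1-2\beta_0+2\omega\le1$.
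As $h\to0$, both $\omega$ and $\beta_0$ tend to $1$, and so does the integrand for $\varphi<\pi/2$.
Dominated convergence gives $C_h(\pi)\to1$.
\end{proof}

We can now state the main result, which contains \eqref{eq:main}.

\begin{thm}\label{thm:main}
Let $h>0$, and suppose that $S_h$ is defined.
Let $0\le\delta<2K$ satisfy $\|D_h^2\|\le\delta^2$, which is the case if $\|D_h\|\le\delta$.
Then $A$ has no eigenvalue on $(-\infty,0]$, and
\begin{equation}\label{eq:sharp}
  \|S_{h/2}-\log(A)\|\le C_h(\delta)\,\|D_{h/2}\| .
\end{equation}
In particular, if $\delta\le\pi$, then
\begin{equation}\label{eq:simple}
  \|S_{h/2}-\log(A)\|\le\min\left\{1,\ 4e^{-2\pi^2/h}+\frac{\delta^2}{\pi^2}\right\}\|D_{h/2}\| .
\end{equation}
For a norm induced by a vector norm, we also have $\|S_{h/2}\bm{b}-\log(A)\bm{b}\|\le C_h(\delta)\|D_{h/2}\bm{b}\|$ for all $\bm{b}\in\mathbb{C}^n$.
\end{thm}
\begin{proof}
Since $\rho(D_h)\le\delta<2K$, Proposition \ref{prop:identity} applies.
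With $W=D_h^2/(4K^2)$, it reads
\[
  S_{h/2}-\log(A)=(1-\beta_0)D_{h/2}-\sum_{\nu=1}^\infty\beta_\nu W^\nu D_{h/2}.
\]
The triangle inequality gives \eqref{eq:sharp}, and it gives the last assertion if we first multiply by $\bm{b}$.
Lemma \ref{lem:C} gives \eqref{eq:simple}.
\end{proof}

When only $\log(A)\bm{b}$ is wanted, the matrices $D_h$ are not formed.
In that case, one crude bound on a matrix norm is enough for all later refinements.

\begin{cor}\label{cor:all}
Suppose that $S_h$ is defined and $\|D_h\|\le2$.
Then $\|S_\eta-\log(A)\|\le\|D_\eta\|$ for $\eta=h/2,h/4,\dots$.
For an induced norm, $\|S_\eta\bm{b}-\log(A)\bm{b}\|\le\|D_\eta\bm{b}\|$ for these $\eta$ and all $\bm{b}$.
\end{cor}
\begin{proof}
By Theorem \ref{thm:main} and induction, it suffices to show that $\|D_h^2\|\le4$ implies $\|D_{h/2}^2\|\le4$.
With $W$ as above, \eqref{eq:D1} and \eqref{eq:D2} give $D_{h/2}^2=\frac14D_h^2(k^2I-W)(I-W)^{-1}$.
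Since $\|W\|\le4/\pi^2<3/5$, the Neumann series yields
\[
  \|D_{h/2}^2\|\le\frac14\,\frac{1+\|W\|}{1-\|W\|}\,\|D_h^2\|\le\|D_h^2\| .\qedhere
\]
\end{proof}

\subsection{Algorithm}
The integrand $F$ decays only exponentially, so cutting off the tails would require a long interval.
We sum the tails by Neumann series instead.
In \cite{tatsuoka}, such series serve to bound the tails of the integral, and the compression of the tails of a trapezoidal sum is familiar from approximation by exponential sums \cite{beylkin}.

Fix $\sigma>0$ and set
\begin{equation}\label{eq:lr}
  l=-\log\|A^{-1}\|-\sigma,\qquad r=\log\|A\|+\sigma,\qquad P=e^{l}A^{-1},\qquad Q=e^{-r}A .
\end{equation}
Then $r-l=\log\kappa(A)+2\sigma$ and $\|P\|=\|Q\|=e^{-\sigma}$.
For integers $m\ge2$ and $N\ge1$, let $h=(r-l)/(m-1)$ and $G(y)=I-e^y(A+e^yI)^{-1}$, and define
\begin{align}
  T(h)&:=\frac h2\bigl(G(l)+G(r)\bigr)+h\sum_{j=1}^{m-2}G(l+jh),\notag\\
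  X(h)&:=lI+T(h)+\sum_{\nu=1}^N(-1)^\nu\,\frac h2\coth\Bigl(\frac{\nu h}{2}\Bigr)\,(P^\nu-Q^\nu).\label{eq:X}
\end{align}
The powers of $P$ and $Q$ do not depend on $h$, so they are computed only once.

\begin{lem}\label{lem:tail}
If $A$ is nonsingular and the inverses in $T(h)$ exist, then $S_h(e^{-l}A)$ is defined, and
\[
  \bigl\|X(h)-lI-S_h(e^{-l}A)\bigr\|\le\frac{(h+2)\,e^{-\sigma N}}{e^\sigma-1}.
\]
\end{lem}
\begin{proof}
For $j\ge0$, the Neumann series shows that $G(l-jh)$ and $G(r+jh)$ exist and satisfy
\[
  G(l-jh)-I=\sum_{\nu=1}^\infty(-e^{-jh}P)^\nu,\qquad
  G(r+jh)=-\sum_{\nu=1}^\infty(-e^{-jh}Q)^\nu .
\]
The function $1/(1+e^y)-\chi(y)$ is odd and decays exponentially. Therefore
\begin{align*}
  S_h(e^{-l}A)&=h\sum_{j=-\infty}^\infty\bigl(G(l+jh)-\chi(j)I\bigr)\\
  &=T(h)+\frac h2\bigl(G(l)-I+G(r)\bigr)+h\sum_{j=1}^\infty\bigl(G(l-jh)-I+G(r+jh)\bigr).
\end{align*}
We insert the two series and use
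\[
  \frac h2+h\sum_{j=1}^\infty e^{-j\nu h}=\frac h2\coth\Bigl(\frac{\nu h}{2}\Bigr)\le\frac h2+1 .
\]
This shows that $lI+S_h(e^{-l}A)$ is the right-hand side of \eqref{eq:X} with $N=\infty$.
The terms with $\nu>N$ have total norm at most $(h+2)\sum_{\nu>N}e^{-\sigma\nu}$.
\end{proof}

Algorithm \ref{alg} combines this lemma with \eqref{eq:simple}.
It reuses all previous evaluations and evaluates no elliptic function.

\begin{algorithm}[htbp]
\caption{Adaptive SE formula for $\log(A)$ with a guaranteed error.}\label{alg}
\begin{algorithmic}[1]
  \Statex \textbf{Input:} nonsingular $A\in\mathbb{C}^{n\times n}$, an integer $m_0\ge2$, $\sigma>0$, a tolerance $\epsilon\in(0,1]$
  \Statex \textbf{Output:} $X$ with $\|X-\log(A)\|\le\epsilon$
  \State Compute $l,r,P,Q$ by \eqref{eq:lr}, and set $h_0=(r-l)/(m_0-1)$
  \State Take the least $N\ge1$ with $\tau:=(h_0+2)e^{-\sigma N}/(e^\sigma-1)\le\epsilon/100$
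  \State Compute $P^\nu-Q^\nu$ for $\nu=1,\dots,N$, and then $T(h_0)$ and $X(h_0)$
  \For{$i=1,2,\dots$}
    \State $h_i=h_{i-1}/2$,\quad $m_i=2m_{i-1}-1$
    \State $T(h_i)=\frac12T(h_{i-1})+h_i\sum_{j=1}^{m_{i-1}-1}G(l+(2j-1)h_i)$
    \State Form $X(h_i)$ by \eqref{eq:X}, and set $d_i=\|X(h_{i-1})-X(h_i)\|+2\tau$
    \If{$i\ge2$, $d_{i-1}\le\pi$ and $\min\{1,\,4e^{-2\pi^2/h_{i-1}}+d_{i-1}^2/\pi^2\}\,d_i+\tau\le\epsilon$}
      \State \Return $X=X(h_i)$
    \EndIf
  \EndFor
\end{algorithmic}
\end{algorithm}

To describe the cost, let $\Sigma_\gamma=\{z\ne0:|\arg z|\le\gamma\}$.
We say that $A$ is \emph{of type} $(\gamma,\Gamma)$, where $0\le\gamma<\pi$ and $\Gamma\ge1$, if its spectrum lies in $\Sigma_\gamma$ and
\[
  \|f(A)\|\le\Gamma\sup_{z\in\Sigma_\gamma}|f(z)|
  \quad\text{for all $f$ analytic in }\mathbb{C}\setminus(-\infty,0].
\]
In the 2-norm, a normal matrix with spectrum in $\Sigma_\gamma$ is of type $(\gamma,1)$.
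By Cauchy's integral formula, any matrix with spectrum in the interior of $\Sigma_\gamma$ is of type $(\gamma,\Gamma)$ for some $\Gamma$.
The algorithm uses neither $\gamma$ nor $\Gamma$.

\begin{thm}\label{thm:alg}
In exact arithmetic, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] If it returns $X$, then $A$ has no eigenvalue on $(-\infty,0]$, and $\|X-\log(A)\|\le\epsilon$.
\item[(ii)] If $A$ is of type $(\gamma,\Gamma)$, then it returns no later than at the first $i\ge2$ with
\begin{equation}\label{eq:hstar}
  h_i\le\frac{2\pi(\pi-\gamma)}{\log(1000\,\Gamma^4/\epsilon)} .
\end{equation}
In particular, it returns for every $A$ without eigenvalues on $(-\infty,0]$.
\end{enumerate}
\end{thm}
\begin{proof}
In this proof, the differences are those of the matrix $e^{-l}A$, whose logarithm is $\log(A)-lI$.
Lemma \ref{lem:tail} gives
\[
  \|D_{h_i}\|\le d_i\le\|D_{h_i}\|+4\tau .
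\]
Part (i) follows from \eqref{eq:simple} with $h=h_{i-1}$ and $\delta=d_{i-1}$, together with Lemma \ref{lem:tail}.

For (ii), let $i\ge2$ satisfy \eqref{eq:hstar}.
Put $h=h_{i-1}$, $\mu=e^{-\pi(\pi-\gamma)/h}$ and $u=(\epsilon/1000)^{1/4}<0.18$.
Then $q\le\mu^2$, $\tau\le10u^4$, and \eqref{eq:hstar} says that $\Gamma\mu\le u$.
By \eqref{eq:D1} and the Fourier series of $\sn$,
\[
  D_h(e^x)=4\pi\sum_{\nu=1,3,5,\dots}\frac{q^{\nu/2}}{1-q^\nu}\sin\frac{\nu\pi x}{h}\qquad(|\mathrm{Im}\,x|<\pi).
\]
On $\Sigma_\gamma$, we therefore have $|D_h(z)|\le4\pi\mu/(1-\mu^2)^2\le14\mu$.
The same estimate for the mesh size $h/2$ gives $|D_{h/2}(z)|\le14\mu^2$.
It follows that
\[
  d_{i-1}\le14u+40u^4\le14.3\,u<\pi,\qquad d_i\le14u^2+40u^4\le15.3\,u^2 .
\]
The quantity compared with $\epsilon$ in Step 8 is thus at most $(4+14.3^2/\pi^2)\cdot15.3\,u^4+10u^4<1000u^4=\epsilon$.
\end{proof}

By (ii), the number of abscissas is at most
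\[
  1+\max\left\{4(m_0-1),\ \frac{(\log\kappa(A)+2\sigma)\log(1000\,\Gamma^4/\epsilon)}{\pi(\pi-\gamma)}\right\}.
\]
Each abscissa costs one inversion.
The tails cost one further inversion and $2(N-1)$ matrix products.
For fixed $A$, $m_0$ and $\sigma$, the total is $\mathcal{O}(\log(1/\epsilon))$ matrix operations as $\epsilon\to0$.

The constant $2\pi(\pi-\gamma)$ in \eqref{eq:hstar} is that of the true error.
Indeed, \eqref{eq:Z} and the Fourier series of $Z$ give
\[
  S_h(e^x)-x=4\pi\sum_{\nu=1}^\infty\frac{q^\nu}{1-q^{2\nu}}\sin\frac{2\nu\pi x}{h}.
\]
At an eigenvalue of argument $\gamma\in(0,\pi)$, the modulus of this error is asymptotic to $2\pi e^{-2\pi(\pi-\gamma)/h}$ as $h\to0$.
The difference $D_h$ decays there with only half of this exponent.

For $A\ne I$, a relative tolerance can be converted into an absolute one by $\|\log(A)\|\ge\log(1+\|A-I\|)$, which follows from $\|\exp(X)-I\|\le e^{\|X\|}-1$.
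Note also that the proof of (i) uses only that each $X(h_i)$ lies within $\tau$ of $lI+S_{h_i}(e^{-l}A)$.
Part (i) thus remains valid for inexact computations if a bound on their errors is added to $\tau$.

\section{Examples}
The first two examples rest on the similarity
\begin{equation}\label{eq:block}
  A=\begin{bmatrix}I&-U\\0&I\end{bmatrix}\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix}\begin{bmatrix}I&U\\0&I\end{bmatrix},
  \qquad
  f(A)=\begin{bmatrix}f(A_1)&f(A_1)U-Uf(A_2)\\0&f(A_2)\end{bmatrix}.
\end{equation}
A large block $U$ that commutes with $A_1$ and $A_2$ amplifies those functions $f$ that distinguish $A_1$ from $A_2$, and leaves the others unchanged.

\subsection{Example 1: Sharpness of the bound}
We first show that the factor in \eqref{eq:sharp} is optimal and that both differences are needed.

\begin{prop}\label{prop:sharp}
Fix $h>0$ and $\delta>0$, and use the 1-norm or the 2-norm.
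Consider the real matrices $A$ of all sizes with positive eigenvalues, $\|D_h\|\le\delta$ and $D_{h/2}\ne0$.
\begin{enumerate}
\item[(i)] The supremum of $\|S_{h/2}-\log(A)\|/\|D_{h/2}\|$ is at least $C_h(\delta)$ in the 1-norm, and at least $C_h(\delta)-8q$ in the 2-norm.
\item[(ii)] The error $\|S_h-\log(A)\|$ is unbounded, already for $2\times2$ matrices.
\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:D1}, the function $d(x)=D_h(e^x)$ vanishes at $0$ and has a positive derivative on $[0,h/2)$.
Choose $x_0\in(0,h/2)$ with $\eta:=d(x_0)<\delta$.
Let $J$ be the nilpotent Jordan block of size $n$, and put $\Delta=\eta I+(\delta-\eta)J$, so that $\|\Delta\|\le\delta$.
Applying the local inverse of $d$ to $\Delta$, we obtain a real matrix $L$ with the single eigenvalue $x_0$ and with $d(L)=\Delta$.
Let
\[
  A_1=\exp(L),\qquad A_2=\exp(hI-L).
\]
The substitution $x\mapsto h-x$ replaces $v$ by $2K-v$.
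It preserves $\sn v$ and $\dn v$ and changes the sign of $\cn v$.
Hence $D_h(A_1)=D_h(A_2)=\Delta$ and $D_{h/2}(A_2)=-D_{h/2}(A_1)$.
By \eqref{eq:D2}, the matrix $D_{h/2}(A_1)$ is nonsingular.

Define $A$ by \eqref{eq:block} with $U=\frac M2D_{h/2}(A_1)^{-1}$, where $M>0$.
All the blocks are functions of $L$ and commute.
Thus $D_h(A)=\mathrm{diag}(\Delta,\Delta)$, and the upper right block of $D_{h/2}(A)$ is $MI$.
Since $\rho(\Delta)=\eta<2K$, Proposition \ref{prop:identity} shows that the upper right block of $S_{h/2}(A)-\log(A)$ is $MR_h(\Delta^2/(4K^2))$.
No diagonal block depends on $M$.
Letting $M\to\infty$ and then $x_0\to0$, we find that the supremum in (i) is at least the norm of
\[
  B:=(1-\beta_0)I-\sum_{1\le\nu<n/2}\beta_\nu\left(\frac{\delta}{2K}\right)^{2\nu}J^{2\nu}.
\]
As $n\to\infty$, we have $\|B\|_1\to C_h(\delta)$.
If $\bm{e}$ is the vector of ones, monotone convergence gives
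\[
  \|B\|_2\ge-\frac{\bm{e}^\top B\bm{e}}{n}\longrightarrow C_h(\delta)-2(1-\beta_0)\ge C_h(\delta)-8q .
\]
This proves (i).

For (ii), take $n=1$.
By \eqref{eq:Z} and $Z(2K-v)=-Z(v)$, the upper right entry of $S_h(A)-\log(A)$ is $4KU\,Z(2Kx_0/h)$.
The last factor is positive by \eqref{eq:third}, and $U\to\infty$ as $M\to\infty$.
\end{proof}

In the 1-norm, $C_h(\delta)$ is therefore the best constant in \eqref{eq:sharp} for every $h$ and every $\delta\in(0,2K)$.
Since $C_h(\pi)-8q\to1$ as $h\to0$, the factor one in \eqref{eq:main} cannot be reduced in either norm.
Finally, let $\delta>\pi$.
For small $h$ we have $2K<\delta$ and hence $C_h(\delta)=\infty$.
With the threshold $\delta$ in place of $\pi$, the implication \eqref{eq:main} is thus false for every finite factor.

\subsection{Example 2: Failure of the criterion for the DE formula}
The DE formula is obtained from \eqref{eq:F} by the further substitution $\psi(y)=\alpha\sinh y$.
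Its untruncated sums are
\[
  S_h^{\mathrm{DE}}(A):=h\sum_{j=-\infty}^\infty\psi'(jh)\,F(\psi(jh)).
\]
The value $\alpha=2$ gives the transformation of \cite{tatsuoka}, and $\alpha=\pi$ gives that of \cite{okayama,takahasi}.
Any fixed number of these sums can agree while all of them are wrong.

\begin{thm}\label{thm:DE}
Fix $\alpha>0$ and an integer $p\ge1$.
There are real $2\times2$ matrices $A_h$ with positive eigenvalues such that, as $h\to0$,
\[
  \max_{1\le i\le p}\bigl\|S^{\mathrm{DE}}_{h/2^{i-1}}(A_h)-S^{\mathrm{DE}}_{h/2^{i}}(A_h)\bigr\|\to0,
  \qquad
  \min_{0\le i\le p}\bigl\|S^{\mathrm{DE}}_{h/2^{i}}(A_h)-\log(A_h)\bigr\|\to\infty .
\]
\end{thm}
\begin{proof}
Let $h$ be small and $\eta\in\{h,h/2,\dots,h/2^p\}$.
Implied constants depend only on $\alpha$ and $p$.
We use repeatedly that $\psi'$ changes by a factor of at most $e^\eta\le2$ on an interval of length $\eta$.

Let $Y\in h\mathbb{Z}$ be positive with $H:=h\psi'(Y)\in[h^{-1/4},3h^{-1/4}]$, and let $x=\psi(Y)+\xi$ with $\xi\in[-1,1]$.
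We claim that
\begin{equation}\label{eq:DEscalar}
  S_\eta^{\mathrm{DE}}(e^x)-x=\frac{\eta}{2h}\,H\tanh\frac\xi2-\xi+\mathcal{O}(h^{3/4}).
\end{equation}
Put $y_j=j\eta$ and $g(y)=1/(1+e^y)$.
The function $\psi'(y)\bigl(g(\psi(y))-\chi(y)\bigr)$ is odd and decays rapidly, so its sum over the grid vanishes. Hence
\begin{equation}\label{eq:split}
  S_\eta^{\mathrm{DE}}(e^x)
  =\eta\sum_j\psi'(y_j)\bigl(\chi(y_j-Y)-\chi(y_j)\bigr)
  +\eta\sum_j\psi'(y_j)\bigl(g(\psi(y_j)-x)-\chi(y_j-Y)\bigr).
\end{equation}
The first sum is the trapezoidal rule for $\psi'$ on $[0,Y]$.
It equals
\[
  \frac\eta2\coth\Bigl(\frac\eta2\Bigr)\psi(Y)=\psi(Y)+\mathcal{O}(hH)=\psi(Y)+\mathcal{O}(h^{3/4}).
\]
In the second sum, the term with $y_j=Y$ equals $\frac{\eta}{2h}H\tanh(\xi/2)$.
For $y_j\ne Y$, put $a_j=|\psi(y_j)-\psi(Y)|$.
Then $a_j\ge H/2^{p+1}$, and the $j$th term has modulus at most $\eta\psi'(y_j)e^{1-a_j}$.
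The weight $\eta\psi'(y_j)$ is at most twice the increment of $\psi$ between $y_j$ and its neighbor in the direction of $Y$.
Comparison with an integral on each side of $Y$ gives
\[
  \sum_{y_j\ne Y}\eta\psi'(y_j)e^{1-a_j}
  \le4\,e^{1-H/2^{p+2}}\int_0^\infty e^{-a/2}\dd a=\mathcal{O}(h^{3/4}).
\]
Substituting these estimates in \eqref{eq:split} proves \eqref{eq:DEscalar}.

For $\nu=1,2$, let $Y_\nu$ be the least positive point of $h\mathbb{Z}$ with $H_\nu:=h\psi'(Y_\nu)\ge\nu h^{-1/4}$.
Then $H_\nu\sim\nu h^{-1/4}$.
Define $\xi_\nu$ by
\[
  H_\nu\tanh\frac{\xi_\nu}{2}=h^{1/8},
\]
so that $\xi_1\sim2h^{3/8}$ and $\xi_2\sim h^{3/8}$.
Let $A_h$ be the matrix \eqref{eq:block} with the scalar blocks $A_\nu=\exp(\psi(Y_\nu)+\xi_\nu)$ and $U=h^{-1/2}$.
The first term on the right-hand side of \eqref{eq:DEscalar} is the same at both eigenvalues, so it cancels in the upper right entry.
For each of the $p+1$ mesh sizes $\eta$, we obtain
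\[
  S_\eta^{\mathrm{DE}}(A_h)-\log(A_h)
  =\begin{bmatrix}0&h^{-1/2}(\xi_2-\xi_1)\\0&0\end{bmatrix}+\mathcal{O}(h^{1/8}).
\]
The matrix displayed does not depend on $\eta$, so the differences are $\mathcal{O}(h^{1/8})$.
Its upper right entry is asymptotic to $-h^{-1/8}$, so the errors tend to infinity.
\end{proof}

For each $A_h$ the series converge, so the conclusion persists when the sums are truncated to a sufficiently wide interval depending on $h$.
The logarithms of the eigenvalues of $A_h$ are of order $h^{-5/4}$.
Theorem \ref{thm:DE} excludes an inequality valid for all matrices and mesh sizes, but it does not say that the DE formula is unreliable on matrices of moderate norm.

\subsection{Example 3: Number of abscissas}
A symmetric positive definite matrix is of type $(0,1)$ in the 2-norm, so \eqref{eq:hstar} determines in advance when Algorithm \ref{alg} must stop.
Table \ref{tab} gives the result for $\sigma=4$ and the condition numbers of three test matrices of \cite{tatsuoka}.
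We take $m_0=16$, as in that paper, and also the least $m_0$ for which \eqref{eq:hstar} holds at $i=2$.
In all cases $N\le7$, so the tails add one inversion and at most 12 matrix products.

\begin{table}[htbp]
\centering
\caption{Number of abscissas. The counts for Algorithm \ref{alg} follow from Theorem \ref{thm:alg} (exact arithmetic, absolute tolerance). The counts for the adaptive DE algorithm were measured in \cite[Table 2]{tatsuoka} (double precision, relative tolerance).}\label{tab}
\begin{tabular}{ll|rr|rr|rr}\hline
 & & \multicolumn{2}{c|}{Algorithm \ref{alg}, $m_0=16$} & \multicolumn{2}{c|}{Algorithm \ref{alg}, least $m_0$} & \multicolumn{2}{c}{Adaptive DE}\\
Matrix & $\kappa(A)$ & $10^{-8}$ & $10^{-11}$ & $10^{-8}$ & $10^{-11}$ & $10^{-8}$ & $10^{-11}$\\\hline
\texttt{SPD 1} & $10^1$ & 61 & 61 & 17 & 21 & 61 & 61\\
\texttt{SPD 2} & $10^4$ & 61 & 61 & 25 & 33 & 121 & 241\\
\texttt{SPD 3} & $10^7$ & 61 & 61 & 33 & 41 & 241 & 481\\\hline
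\end{tabular}
\end{table}

These test matrices are scaled to have spectral radius $10$.
Hence $\|\log(A)\|_2>1$, and the absolute tolerance is the stricter of the two.
On these matrices, the guarantee requires no more abscissas than the heuristic test, and fewer in the ill-conditioned cases.

\section{Conclusion}
We asked whether the agreement of successive trapezoidal sums can certify a computed matrix logarithm.
For the SE formula, two successive differences determine the error exactly once the first of them has norm at most $\pi$.
This gives a sharp bound that needs no information on eigenvalues or nonnormality, and an adaptive algorithm whose output is guaranteed in exact arithmetic.
For the untruncated DE formula, no fixed number of differences gives such a bound uniformly in the matrix and the mesh size.

Two problems remain.
We have not analyzed rounding errors or carried out floating-point experiments, and a verified implementation would have to include those errors in $\tau$.
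It is also open whether the DE formula satisfies a weaker form of \eqref{eq:main} whose constants depend only on $\|A\|$ and $\|A^{-1}\|$.

\end{document}
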